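\documentclass[aip, jcp, preprint]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of convergence for stochastic SINDy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Regression on a dictionary of functions is a common way to turn trajectory data
into a dynamical model. Boninsegna, N\"uske and Clementi supported its use for
diffusion processes by a convergence theorem: regression on the linear and
quadratic increments of projected variables recovers the best approximation of
the effective drift and diffusion. We give a short proof. Conditioning on the
observed variable reduces the long trajectory limit to one line, with no co-area
formula, level sets or transition densities. The limit of a small sampling
window, which was taken formally in the original argument, follows from a single
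uniform bound. We show by an example that the moment condition behind this bound
cannot be dropped, and we also prove convergence when the two limits are taken
together.
\end{abstract}

\maketitle

\section{Introduction}

Simulations and experiments now record long trajectories of many systems whose
equations of motion are unknown, or are known only in far more variables than
one wishes to keep. The Sparse Identification of Nonlinear Dynamics (SINDy)
method~\cite{Brunton} builds a model from such data by regression on a
dictionary of candidate functions. Boninsegna, N\"uske and Clementi~\cite{BNC}
adapted it to diffusion processes, and to their effective dynamics along
projected variables~\cite{Legoll,Zhang}.

The main theorem of ref.~\citenum{BNC} identifies the limit of this regression.
Its proof writes the limits of the normal equations as integrals against a
transition density, splits them along the level sets of the projection by the
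co-area formula, and reassembles the pieces into Kramers-Moyal averages. The
sampling window is then sent to zero under the integral sign, a step which is
not justified there. The result has since been used for the approximation of
Koopman generators~\cite{Klus}, and a similar argument has been given for L\'evy
noise~\cite{LiDuan}.

Other analyses handle the small window by expanding the process in time.
Frishman and Ronceray~\cite{Frishman} estimate the leading errors in this way.
Wanner and Mezi\'c~\cite{Wanner} obtain rates from Ito-Taylor expansions, for a
fully observed process whose coefficients lie in the span of the dictionary,
assuming integrable remainders. Earlier, Comte \emph{et al.}~\cite{Comte} proved
risk bounds for scalar diffusions under a mixing condition. More recently,
consistency of a weak-form variant has been shown for geometrically ergodic
Euler-Maruyama chains~\cite{Eshwar}.

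Here we show that convergence requires neither the geometry nor the expansions.
We keep the normal equations and the ergodic theorem from ref.~\citenum{BNC},
but we condition directly on the observed variable. The link between least
squares and conditional expectation is classical, and it is the basis of force
matching~\cite{Noid,Kalligiannaki}. With it, the whole original calculation
becomes the single line Eq.~(\ref{eq:oneline}). For the small window, we observe
that the effective coefficients are \emph{defined} as limits, so there is nothing
to compute. It is enough to show that the approximating functions stay bounded
in mean square.

We first fix the setting and state the results. Next, we describe the method and
the standard facts on which it relies. An example then shows that the theorem is
false if it is read without an integrability condition of the kind we impose.
The proofs are given in the appendices.

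\section{Theory}

\subsection{Regression for Stochastic Dynamics}

\paragraph{Diffusion Processes}

Let $X(t)\in\R^d$ solve the Ito equation
\begin{equation}
dX(t)=b(X(t))\,dt+\sqrt{2\beta^{-1}}\,\sigma(X(t))\,dW_t,
\label{eq:sde}
\end{equation}
and put $a=\sigma\sigma^T$. Overdamped Langevin dynamics is a special case. As
in ref.~\citenum{BNC}, the data are collected at equilibrium, so $X$ is
stationary, with invariant distribution $\mu$. The process is \emph{reversible}
if, for every $s$, the paths $X(t)$ and $X(s-t)$, $0\le t\le s$, have the same
law. We write $|\cdot|$ for the Euclidean or Frobenius norm, and
$\|V\|_p=(\E|V|^p)^{1/p}$ for a random variable $V$.

\paragraph{Projected Dynamics}

We observe $Z(t)=\xi(X(t))$, where $\xi:\R^d\to\R^m$ is measurable, at the times
$t_l=(l-1)s$, $l=1,\ldots,N+1$. Let $\nu$ be the law of $Z(0)$, and write
$\langle u,v\rangle_\nu=\int uv\,d\nu$ and
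$\|u\|_\nu^2=\langle u,u\rangle_\nu$. Fix indices $i,j$, and let
$\mathbb{Y}=(y_1,\ldots,y_N)$ be either of the two data vectors
\begin{align}
y_l&=\frac1s\,[Z_i(t_{l+1})-Z_i(t_l)],\label{eq:linear}\\
y_l&=\frac{\beta}{2s}\,[Z_i(t_{l+1})-Z_i(t_l)]\,[Z_j(t_{l+1})-Z_j(t_l)].
\label{eq:quadratic}
\end{align}
The effective drift $g=b_i^\xi$, in the first case, and the effective diffusion
$g=a_{ij}^\xi$, in the second, are defined by the Kramers-Moyal limit
\begin{equation}
g(z)=\lim_{s\to0}g_s(z),\qquad g_s(z)=\E[\,y_1\mid Z(0)=z\,].
\label{eq:KM}
\end{equation}
This is the definition of ref.~\citenum{BNC}, written with a conditional
expectation as in ref.~\citenum{Nueske}. The surface integrals of
ref.~\citenum{BNC} are explicit formulas for $\nu$ and for the law $\mu_z$ of
$X(0)$ given $Z(0)=z$, and we will not need them. The limit in
Eq.~(\ref{eq:KM}) may be understood pointwise, or merely in $\nu$-measure.

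\paragraph{Convergence Result}

Let $\Theta=(f_1,\ldots,f_K)^T$ be a dictionary on $\R^m$, and let
$\mathbb{X}\in\R^{N\times K}$ have entries $f_k(Z(t_l))$. We compare
\begin{equation}
\tilde{\mathbf c}=\mathop{\rm argmin}_{\mathbf w\in\R^K}
|\mathbb{Y}-\mathbb{X}\mathbf w|^2
\qquad\text{with}\qquad
\mathbf c=\mathop{\rm argmin}_{\mathbf w\in\R^K}
\|g-\Theta\cdot\mathbf w\|_\nu^2 .
\label{eq:problems}
\end{equation}
So that $\mathbf c$ is well defined, we assume throughout that $g$ and the $f_k$
belong to $L^2_\nu$, and that the $f_k$ are linearly independent there. The Gram
matrix $G_{kk'}=\langle f_k,f_{k'}\rangle_\nu$ is then invertible, and
$\mathbf c=G^{-1}\langle\Theta,g\rangle_\nu$.

If $\xi$ is twice continuously differentiable, Ito's formula gives
\begin{equation}
dZ(t)=B(X(t))\,dt+S(X(t))\,dW_t,
\label{eq:dZ}
\end{equation}
where $B_i=b\cdot\nabla\xi_i+\beta^{-1}\mathrm{tr}(a\nabla^2\xi_i)$, and $S$ has
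rows $S_i=\sqrt{2\beta^{-1}}\,\nabla\xi_i^T\sigma$. We say that the \emph{moment
condition} holds if $\xi\in C^2$, $S\in L^4_\mu$, and
\[
\text{either}\quad B\in L^4_\mu,\qquad
\text{or}\quad B\in L^2_\mu\ \text{ and $X$ is reversible.}
\]

\textbf{Theorem 1:} \textit{Let the time series $X(t_1),X(t_2),\ldots$ be
ergodic for every $s>0$.}

\textit{(a) Suppose that $y_1$ and the products $f_k(Z(0))\,y_1$ are integrable.
Then for each $s$, almost surely,}
\begin{equation}
\lim_{N\to\infty}\tilde{\mathbf c}
=\mathbf c+G^{-1}\langle\Theta,g_s-g\rangle_\nu .
\label{eq:bias}
\end{equation}
\textit{In particular,}
\begin{equation}
\lim_{s\to0}\,\lim_{N\to\infty}\tilde{\mathbf c}=\mathbf c
\label{eq:main}
\end{equation}
\textit{holds if and only if
$\langle f_k,g_s\rangle_\nu\to\langle f_k,g\rangle_\nu$ for all $k$.}

\textit{(b) Under the moment condition, Eq.~(\ref{eq:main}) holds for every
dictionary, and for every component of the effective drift and diffusion.}

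The proof is in Appendix~\ref{sec:proof1}. Equation~(\ref{eq:main}) is the
conclusion of Theorem~1 in ref.~\citenum{BNC}, with the limits in the order used
there. The original proof applies the ergodic theorem to the sampled series, and
it takes both the integrability in part (a) and the convergence of
$\langle f_k,g_s\rangle_\nu$ for granted. Thus part (a) already covers every case
in which that proof is valid. Part (b) proves what was taken for granted.

For a reversible process in its original variables, such as overdamped Langevin
dynamics, the moment condition is no restriction at all. It says that $b$ and
$a$ are square integrable, which is needed to pose Eq.~(\ref{eq:problems}).

\subsection{Simultaneous Limits}

One may also refine the window while the trajectory grows. The total time $Ns$
must then tend to infinity in general: for the dictionary $\Theta=(1)$, the drift
estimate is $[Z_i(Ns)-Z_i(0)]/(Ns)$, which finer sampling does not change. The
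following complement to Theorem~1 needs no other relation between $N$ and $s$,
and it requires ergodicity only in continuous time.

\textbf{Theorem 2:} \textit{Let the process $X(t)$, $t\ge0$, be ergodic, and let
$\xi\in C^2$ and $B,S\in L^4_\mu$. Then, for every $\varepsilon>0$,}
\[
\lim_{s\to0}\,\limsup_{N\to\infty}\,
\mathbb{P}(|\tilde{\mathbf c}-\mathbf c|>\varepsilon)=0 .
\]
\textit{If in addition all $f_k\in L^4_\nu$, then
$\tilde{\mathbf c}\to\mathbf c$ in probability whenever $s\to0$ and
$Ns\to\infty$.}

The proof is in Appendix~\ref{sec:proof2}. It plays no role in the proof of
Theorem~1.

\section{Methods}

\subsection{A bound in place of an expansion}

The regression sees the first data point only through the products
$f_k(Z(0))\,y_1$. Their expectations do not change if $y_1$ is replaced by its
conditional mean $g_s(Z(0))$. At a fixed window, the regression therefore learns
the best approximation of $g_s$, whatever the formula for $y_1$ may be.

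Since $g_s\to g$ by definition, the only remaining danger is that $g_s$ becomes
very large on small sets. This is excluded by the bound
\begin{equation}
\limsup_{s\to0}\|g_s\|_\nu<\infty ,
\label{eq:bound}
\end{equation}
which expresses that an increment has conditional mean of order $s$ and size of
order $\sqrt s$. Stationarity gives both estimates without any smoothness of $b$
or $\sigma$.

Nothing is lost by going through Eq.~(\ref{eq:bound}). Suppose that $y_1$ is
square integrable and that Eq.~(\ref{eq:main}) holds for all dictionaries. Then
$g_s\to g$ weakly in $L^2_\nu$ by Theorem~1(a), and Eq.~(\ref{eq:bound}) follows
from the uniform boundedness principle.

\subsection{Standard tools}

Besides Ito's formula and the Ito isometry, the proofs use two textbook results.
The first is the ergodic theorem~\cite{Kallenberg}: for a stationary ergodic
process in discrete or continuous time, the time averages of an integrable
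function of the shifted path converge to its expectation, almost surely and in
$L^1$. The second is the moment inequality~\cite{Mao}
\begin{equation}
\E\Big|\int_0^sH(t)\,dW_t\Big|^4\le 36\,s\int_0^s\E|H(t)|^4\,dt ,
\label{eq:moment}
\end{equation}
valid for every progressively measurable matrix process $H$ for which the right
hand side is finite.

\section{Rotating diffusion in a logarithmic potential}

Without reversibility, square integrability of the coefficients and of the
dictionary does not imply Eq.~(\ref{eq:main}). Let $d=m=2$, $\xi(x)=x$,
$\beta=1$, $\sigma=I$, and
\[
b(x)=Jx-\nabla U(x),\qquad U(x)=3\log(1+|x|^2),
\]
where $J$ is the rotation by a right angle. The field $Jx$ is divergence free
and tangent to the level sets of $U$, so the density
$\mu(x)\propto(1+|x|^2)^{-3}$ is invariant. The drift is smooth and globally
Lipschitz, and the noise is nondegenerate. Hence the transition densities are
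positive, $\mu$ is the unique invariant distribution, every sampled series is
ergodic, and the Kramers-Moyal limits equal $b$ and $a=I$ at every point. Since
$|\nabla U|\le3$, we have $B=b\in L^p_\mu$ for all $p<4$.

Take the single basis function $f(x)=|x|^2/\log(2+|x|^2)$. In polar coordinates,
the tails of $\int f^2d\mu$ and $\int f|x|^2d\mu$ are comparable to
$\int^\infty dr/(r\log^2r)$ and $\int^\infty dr/(r\log r)$. Thus $f\in L^2_\mu$,
while $\int f|x|^2d\mu=\infty$.

Fix $0<s<2\pi$, and let $v\neq0$ be the first row of $e^{sJ}-I$. By variation of
constants, the mean of $X_1(s)-X_1(0)$ given $X(0)=x$ differs from $v\cdot x$ by
at most $3s$. For the data in Eq.~(\ref{eq:quadratic}) with $i=j=1$, Jensen's
inequality then gives
\[
g_s(x)\ge\frac{(v\cdot x)^2}{4s}-\frac{9s}{2}.
\]
As $f$ and $\mu$ are rotation invariant, it follows that
$\E[f(X(0))\,y_1]=\infty$. The ergodic theorem, applied to truncations of this
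nonnegative variable, yields
\[
\tilde{\mathbf c}=\frac{N^{-1}\sum_lf(X(t_l))\,y_l}{N^{-1}\sum_lf(X(t_l))^2}
\longrightarrow\infty\qquad\text{almost surely.}
\]
The regression diverges at every small window, although the function to be
learned is the constant $a_{11}=1$. The exponent four for $B$ in the moment
condition therefore cannot be lowered.

\section{Discussion}

The convergence of stochastic SINDy consists of two separate facts. The long
trajectory limit is a property of least squares for stationary ergodic series.
It uses neither the Markov property nor any regularity of the projection, and it
does not distinguish drift from diffusion. The stochastic equation enters only
through Eq.~(\ref{eq:bound}), where the order of magnitude of one increment is
all that matters.

The argument gives no rates, for which the expansions of
refs.~\citenum{Frishman}, \citenum{Wanner} and~\citenum{Comte} remain the
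appropriate tool. Like the original theorem, it concerns the least squares step.
It applies to all the finitely many sub-dictionaries that a sparse algorithm can
visit, but it does not say which of them cross validation will select.

\appendix

\section{Proof of Theorem 1}
\label{sec:proof1}

\paragraph{Long Trajectories}

Fix $s$ and put $F_l=\Theta(Z(t_l))$. The ergodic theorem applies to $F_lF_l^T$
and to $F_ly_l$. The average of $F_lF_l^T$ tends to $G$, so it is invertible for
large $N$. The normal equations give, almost surely,
\begin{equation}
\tilde{\mathbf c}
=\Big(\frac1N\sum_{l=1}^NF_lF_l^T\Big)^{-1}\frac1N\sum_{l=1}^NF_ly_l
\;\longrightarrow\;G^{-1}\E[F_1y_1]=G^{-1}\langle\Theta,g_s\rangle_\nu ,
\label{eq:oneline}
\end{equation}
where the last equality follows by conditioning on $Z(0)$. Since
$\mathbf c=G^{-1}\langle\Theta,g\rangle_\nu$, this proves part (a).

\paragraph{Uniform Bound}

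Assume the moment condition. By Eq.~(\ref{eq:dZ}),
\[
\Delta:=Z(s)-Z(0)=\int_0^sB(X(t))\,dt+M,\qquad M=\int_0^sS(X(t))\,dW_t .
\]
Stationarity and Eq.~(\ref{eq:moment}) give
$\|M\|_4\le\sqrt{6s}\,\|S\|_{L^4_\mu}$, and hence
\begin{equation}
\|\Delta\|_4\le s\,\|B\|_{L^4_\mu}+\sqrt{6s}\,\|S\|_{L^4_\mu}.
\label{eq:increment}
\end{equation}
For reversible $X$ the first term can be omitted, by the forward-backward
argument of Lyons and Zheng~\cite{LyonsZheng}. Indeed, reversing the path turns
$M=\Delta-\int_0^sB\,dt$ into $M'=-\Delta-\int_0^sB\,dt$, so $M'$ has the law of
$M$, and $\Delta=(M-M')/2$.

In both cases $\|\Delta\|_4$ is finite, and it is $O(\sqrt s)$ as $s\to0$. In
particular $y_1$ is square integrable, so part (a) applies. Conditional
expectation does not increase the $L^2$ norm, and $\E[M\mid Z(0)]=0$. Therefore
\[
\|g_s\|_\nu\le\|B\|_{L^2_\mu}\quad\text{for the drift},\qquad
\|g_s\|_\nu\le\frac{\beta}{2s}\|\Delta\|_4^2=O(1)\quad\text{for the diffusion}.
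\]
This is Eq.~(\ref{eq:bound}).

\paragraph{Small Windows}

We finish with the usual proof that bounded sequences which converge in measure
converge weakly. For $\varepsilon>0$, let $A_s=\{|g_s-g|>\varepsilon\}$. By the
Cauchy-Schwarz inequality,
\[
|\langle f_k,g_s-g\rangle_\nu|
\le\varepsilon\|f_k\|_\nu+\|f_k\mathbf 1_{A_s}\|_\nu\,\|g_s-g\|_\nu .
\]
Equation~(\ref{eq:KM}) gives $\nu(A_s)\to0$, so
$\|f_k\mathbf 1_{A_s}\|_\nu\to0$, while the last factor stays bounded. Since
$\varepsilon$ is arbitrary, $\langle f_k,g_s-g\rangle_\nu\to0$, and part (b)
follows from part (a). \hfill$\square$

\section{Proof of Theorem 2}
\label{sec:proof2}

We split the data into signal, remainder and noise, as in ref.~\citenum{Comte},
and read the sums as Ito integrals, as in refs.~\citenum{Frishman}
and~\citenum{Wanner}. Stationarity makes the discretization error uniform in the
length of the trajectory, so no expansion is needed here either.

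Let $s\le1$, $T=Ns$ and $\bar t=s\lfloor t/s\rfloor$. Regard the $f_k$ as
functions on $\R^d$ through $\xi$, and abbreviate $u[t]=u(X(t))$. For every
$u\in L^2_\mu$,
\begin{equation}
\sup_{t\ge0}\|u[t]-u[\bar t\,]\|_2=\sup_{0\le t<s}\|u[t]-u[0]\|_2
\longrightarrow0\qquad(s\to0).
\label{eq:continuity}
\end{equation}
For bounded continuous $u$, this follows from continuity of the paths and
dominated convergence. It extends to $L^2_\mu$ by density, because
$\|u[t]\|_2=\|u\|_{L^2_\mu}$ for all $t$.

Put $D(t)=Z(t)-Z(\bar t\,)$, so that $\sup_t\|D(t)\|_4=O(\sqrt s)$ by
Eq.~(\ref{eq:increment}). We treat a column of $\mathbb{X}$ as a third kind of
data vector. By Eq.~(\ref{eq:dZ}) and Ito's product rule, all three kinds satisfy
\begin{equation}
s\,y_l=\int_{t_l}^{t_{l+1}}\big(q[t]+e(t)\big)\,dt
+\int_{t_l}^{t_{l+1}}h(t)\,dW_t ,
\label{eq:representation}
\end{equation}
with the following entries, where $B$ and $S$ are evaluated at $X(t)$:
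\[
\begin{array}{c|c|c|c}
y_l & q & e(t) & h(t)\\ \hline
f_{k'}[t_l] & f_{k'} & q[\bar t\,]-q[t] & 0\\
\text{Eq.~(\ref{eq:linear})} & B_i & 0 & S_i\\
\text{Eq.~(\ref{eq:quadratic})} & \ \frac\beta2S_i\cdot S_j\ &
\ \frac\beta2(D_iB_j+D_jB_i)\ & \ \frac\beta2(D_iS_j+D_jS_i)
\end{array}
\]
By Eq.~(\ref{eq:continuity}) and H\"older's inequality,
$\sup_t\|e(t)\|_2\to0$ in every row. Likewise $\eta=\sup_t\|h(t)\|_2$ is bounded
in every row, and $\eta=O(\sqrt s)$ in the last.

Fix $f=f_k$. In the first row, $\int fq\,d\mu=G_{kk'}$. In the other two, divide
Eq.~(\ref{eq:representation}) for $l=1$ by $s$ and condition on $Z(0)$. The
stochastic integral drops out, and Eq.~(\ref{eq:continuity}) shows that
$g_s(Z(0))\to\E[\,q[0]\mid Z(0)\,]$ in $L^2$. This limit must be $g(Z(0))$, so
$\int fq\,d\mu=\langle f,g\rangle_\nu$.

Now multiply Eq.~(\ref{eq:representation}) by $f[t_l]/T$ and sum over $l$:
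\begin{align*}
\frac1N\sum_{l=1}^Nf[t_l]\,y_l
={}&\frac1T\int_0^Tf[t]\,q[t]\,dt
+\frac1T\int_0^T\Big((f[\bar t\,]-f[t])\,q[t]+f[\bar t\,]\,e(t)\Big)\,dt\\
&+\frac1T\int_0^Tf[\bar t\,]\,h(t)\,dW_t .
\end{align*}
The first term depends only on $T$, and it tends to $\int fq\,d\mu$ in $L^1$ by
the ergodic theorem. The second tends to zero in $L^1$ as $s\to0$, uniformly in
$T$, by the Cauchy-Schwarz inequality and Eq.~(\ref{eq:continuity}).

Call the third term $R$, and split $f$ according to whether $|f|\le T^{1/4}$. For
the bounded part, use the Ito isometry on $[0,T]$. For the rest, use the
Cauchy-Schwarz inequality and the isometry on each of the $N$ sampling intervals.
This gives
\[
\|R\|_1\le\eta\,T^{-1/4}
+\frac{\eta}{\sqrt s}\,\big\|f\,\mathbf 1_{\{|f|>T^{1/4}\}}\big\|_\nu .
\]
Thus $R\to0$ in $L^1$ as $N\to\infty$ at fixed $s$. In the first and last rows,
$\eta/\sqrt s$ is bounded, so the same holds when $s\to0$ and $T\to\infty$
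together. In the middle row with $f\in L^4_\nu$, the isometry gives directly
$\|R\|_2\le\|f\|_{L^4_\nu}\|S\|_{L^4_\mu}/\sqrt T$.

In both limits of the theorem we have therefore shown that
$\mathbb{X}^T\mathbb{X}/N\to G$ and
$\mathbb{X}^T\mathbb{Y}/N\to\langle\Theta,g\rangle_\nu$ in $L^1$. Since $G$ is
invertible, the solution of the normal equations is continuous at this pair, and
Markov's inequality completes the proof. \hfill$\square$

\end{document}
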